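# Minimax Rates for the Cutoffs of a U-shaped Binomial Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ binomial counts of size $m$ whose success probabilities come from a U-shaped density, and we wish to locate the cutoffs where the flat part of the density ends. Ye and Bickel (2021) obtained the rate $O(n^{-1/3})$ for the cutoffs and for the density, assuming $m=\Omega(n^{2/3})$, a jump at each cutoff, and a known point of the flat part. We find the minimax rates for all $n$ and $m$, without knowing such a point. In their model the rate for the cutoffs is
$$\frac1n+\frac{1}{\sqrt m\,\log^{3/2}(e+n/\sqrt m)}+\frac1{m^2}.$$
We also find the rate when the jump is small, when there is no jump, and when the monotone branches are Hölder smooth. With Lipschitz branches and $m\asymp n^{2/3}$ it is $n^{-2/3}$. Finally, we give a finite-sample upper confidence bound for the right cutoff and the minimax $L_1$ rate for the density.

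## 1 Introduction

Binomial mixtures describe populations in which each unit has its own success probability. They have long been used in psychological testing (Lord, 1969), and they model the output of the GeneFishing procedure of Liu et al. (2019). The data are independent counts
$$s_i\sim f,\qquad X_i\mid s_i\sim\mathrm{Binomial}(m,s_i),\qquad i=1,\dots,n,\tag{1.1}$$
where $f$ is an unknown density on $[0,1]$. The law of a count depends on only $m$ moments of $f$, so both $n$ and $m$ limit what can be learned. Optimal rates are known for the mixing distribution in Wasserstein distance (Tian et al., 2017; Vinayak et al., 2019), for a smooth density at a point (Lee and Kennedy, 2026), and for the mass above a given threshold (Lin et al., 2026).

In GeneFishing the threshold itself is unknown. Ye and Bickel (2021) model $f$ as decreasing up to a point $c_l$, flat between $c_l$ and $c_r$, and increasing afterwards. Genes beyond $c_r$ are reported as discoveries. Their method, Ucut, is given a point of the flat part and fits a Grenander estimator on each side of it. Their main result (Theorem 15) assumes that $f$ is bounded and jumps at both cutoffs. It states that when $m=\Omega(n^{2/3})$, the errors of the cutoffs and the $L_1$ error of the density are $O(n^{-1/3})$. This raises three questions.

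- **Q1** What is the best possible accuracy for the cutoffs, for each $n$ and $m$?
- **Q2** How does it change if the jump is removed, or if the branches are smooth?
- **Q3** Can any method estimate the density at the rate $n^{-1/3}$ with $m=o(n^{2/3})$?

Ye and Bickel formulate a model without jumps but do not analyze it, and they leave the effect of smoothness for future work.

### 1.1 Main contributions

We answer the three questions with upper and lower bounds that match up to constants.

#### 1.1.1 Optimal rates for the cutoffs

- **[Theorem 6]** Suppose that $f$ exceeds its flat level by at least $\delta t^\beta$ at distance $t$ beyond a cutoff. We find the minimax rate for every $\beta\ge0$, uniformly in $n$, $m$ and $\delta$. The model of Ye and Bickel is the case $\beta=0$.
- **[Theorem 7]** We find the minimax rate when $f$ has jumps and its branches have Hölder smoothness $\alpha$, for every $\alpha>0$.

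The table lists some consequences for fixed $\delta$. The entries in the last three rows are exact orders.

| Model | Error when $m\asymp n^{2/3}$ | Size $m$ that gives error $n^{-1/3}$ |
|---|---|---|
| Jump, bound of Ye and Bickel | $n^{-1/3}$ | $n^{2/3}$ |
| Jump | $n^{-1/3}(\log n)^{-3/2}$ | $n^{2/3}/\log^3n$ |
| Jump, Lipschitz branches | $n^{-2/3}$ | $n^{1/3}/\log^3n$ |
| No jump required, $\beta=1$ | $n^{-1/3}(\log n)^{1/2}$ | $n^{2/3}\log n$ |

#### 1.1.2 Confidence bounds and the density

- **[Theorem 8]** We construct an upper confidence bound for $c_r$ that is valid for all $n$ and $m$. It uses neither $\beta$ nor $\delta$, and it attains the optimal rate up to a logarithmic loss of sample size.
- **[Theorem 9]** We find the minimax $L_1$ rate for the density. The answer to Q3 is no.

### 1.2 Outline

Section 2 fixes notation. Section 3 develops tools that do not depend on the U shape. Section 4 gives the model, the method and the theorems, and Section 5 discusses their limits. Appendix A reviews the closest earlier work. The longer proofs are in Appendices B–G.

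## 2 Notation

Fix $M\ge2$ and $0<w\le1/4$. Let $\mathcal V$ be the convex set of densities on $[0,1]$ that are bounded by $M$ and have total variation at most $2M$. Put $b_j(s)=\binom mjs^j(1-s)^{m-j}$, so that $\int_0^1b_j=1/(m+1)$. For a function $D$ on $[0,1]$, define
$$p_D(j)=\int_0^1b_jD,\qquad \|D\|_*^2=(m+1)\sum_{j=0}^mp_D(j)^2 .$$
Thus $p_f$ is the law of $X_1$. Let $H^2(f,g)=\sum_j(\sqrt{p_f(j)}-\sqrt{p_g(j)})^2$. For two sets of densities, $H^2$ denotes the infimum over pairs. The definitions give
$$H^2(f,g)\ge\frac{\|f-g\|_*^2}{4M}\ \text{ if }f,g\in\mathcal V,\qquad \chi^2(p_f,p_g)\le4\|f-g\|_*^2\ \text{ if }g\ge\tfrac14 .\tag{2.1}$$

We write $T_N$ for the Chebyshev polynomial of degree $N$, $\mathbb I$ for an indicator, and
$$L_a=\log\big(e+n/m^{a+1/2}\big).$$
The positive constants $c,C$, and those implied by $\asymp$, may depend on $M$ and $w$. For the class $\mathcal U(\beta,\delta)$ defined below they may also depend on $\beta$, **but not on $\delta$**. For the class $\mathcal S(\alpha,\delta)$ they may also depend on $\alpha$ and $\delta$.

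## 3 Estimation and Testing without the U-shape Constraint

### 3.1 Polynomial functionals

The first lemma bounds the cost of estimating a polynomial functional of $f$.

**Lemma 1.** *For each polynomial $P$ of degree at most $k\le m$ there is a function $\psi$ on $\{0,\dots,m\}$ such that*
$$\sum_j\psi(j)b_j=P,\qquad \frac1{m+1}\sum_j\psi(j)^2\le e^{6k^2/m}\|P\|_2^2 .$$
*Consequently $|\int_0^1PD|\le e^{3k^2/m}\|P\|_2\|D\|_*$.*

**Proof.** By Derriennic (1981, Theorem III.3), the Legendre polynomial of degree $k\le m$ on $[0,1]$ is an eigenfunction of the operator $Q\mapsto(m+1)\sum_jp_Q(j)b_j$, with eigenvalue
$$\lambda_k=\prod_{i=1}^k\frac{m+1-i}{m+1+i}.$$
If $k\le m/2$, then $\log(1/\lambda_k)\le\sum_{i\le k}4i/m\le4k^2/m$. Otherwise $1/\lambda_k\le\binom{2m+1}m\le4^m\le e^{6k^2/m}$.

Let $Q$ be the polynomial of degree at most $k$ that the operator maps to $P$, and put $\psi=(m+1)p_Q$. Then $(m+1)^{-1}\sum\psi(j)^2=\int QP\le\|P\|_2^2/\lambda_k$. The last claim follows by Cauchy–Schwarz. ∎

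In the other direction, a local perturbation with many vanishing moments has little effect on the counts. For $1\le N\le m+1$, put
$$\ell_N=\tfrac1{12}\sqrt{N/(m+1)}.$$

**Lemma 2.**

*(i) Always $\|D\|_*\le\|D\|_2$. If $D$ vanishes outside $[1/4,3/4]$, then $\|D\|_*^2\le C\sqrt m\,\|D\|_1^2$.*

*(ii) Let $x\in[1/4,3/4]$. Suppose that $D$ vanishes outside $[x-\ell_N,x+\ell_N]$ and is orthogonal to all polynomials of degree less than $N$. Then $\|D\|_*^2\le C\sqrt m\,e^{-2N}\|D\|_1^2$. If $N=m+1$, then $\|D\|_*=0$.*

**Proof.** The first inequality is Cauchy–Schwarz. For the second, use $\max_jb_j\le C/\sqrt m$ on $[1/4,3/4]$ and $\sum_j|p_D(j)|\le\|D\|_1$.

For (ii), put $v=x(1-x)\ge3/16$. The identity $\sum_jb_j(s)b_j(t)/b_j(x)=\{1+(s-x)(t-x)/v\}^m$ gives
$$\sum_j\frac{p_D(j)^2}{b_j(x)}=\sum_{k=N}^m\binom mkv^{-k}\Big(\int D(s)(s-x)^k\,ds\Big)^2\le\|D\|_1^2\sum_{k=N}^m\Big(\frac{em\ell_N^2}{kv}\Big)^k .$$
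The ratio in the last sum is at most $e/27<e^{-2}$, and the sum is empty if $N=m+1$. Now use $b_j(x)\le C/\sqrt m$. ∎

### 3.2 Tests

Both parts of the next lemma are classical; see Goldenshluger et al. (2015) and Tsybakov (2009, Chapter 2).

**Lemma 3.**

*(i) Let $\mathcal A,\mathcal B\subset\mathcal V$ be nonempty and convex. There is a test between them whose two error probabilities are at most $\exp\{-nH^2(\mathcal A,\mathcal B)/2\}$.*

*(ii) If $f,g\ge1/4$ are densities with $\|f-g\|_*^2\le C/n$, then the error probabilities of any test between them sum to at least $e^{-4C}/2$.*

**Proof.** (i) Let $(p,p')$ maximize $\sum_j\sqrt{p(j)p'(j)}$ over the closures of $\{p_g:g\in\mathcal A\}$ and $\{p_f:f\in\mathcal B\}$. All coordinates are positive, because the densities are bounded by $M$. Reject $\mathcal A$ if $\prod_ip'(X_i)/p(X_i)\ge1$. For $g\in\mathcal A$, first-order optimality gives
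$$\sum_jp_g(j)\sqrt{p'(j)/p(j)}\le\sum_j\sqrt{p(j)p'(j)}=1-\tfrac12H^2(\mathcal A,\mathcal B).$$
Markov's inequality bounds the first error, and the second is symmetric.

(ii) By (2.1), the Kullback–Leibler divergence between the laws of the two samples is at most $4C$. Apply the Bretagnolle–Huber inequality. ∎

### 3.3 Densities of bounded variation

Define
$$r_V=n^{-1/3}+(mL_1)^{-1/2}+m^{-1}.$$

**Proposition 4.** *There is an estimator $\hat f$ with $\sup_{f\in\mathcal V}\mathbb E_f\|\hat f-f\|_1\le Cr_V$.*

**Proof.** Let $k=\lfloor\min\{n^{1/3},\sqrt{mL_1}/4,m\}\rfloor$. Take a Jackson kernel
$$J(\theta)=\frac1{2\pi}\Big(1+2\sum_{j=1}^k\kappa_j\cos j\theta\Big)\ge0,\qquad\int_{-\pi}^\pi|\theta|J(\theta)\,d\theta\le\frac C{k+1}$$
(DeVore and Lorentz, 1993, Chapter 7). Note that $|\kappa_j|\le1$. Since $p_f\le M/(m+1)$, Lemma 1 gives unbiased estimators $\hat a_j$ of $\int f(s)T_j(1-2s)\,ds$, $j\le k$, with variance at most $Me^{6k^2/m}/n$. Set
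$$\hat f(s)=\frac{1+2\sum_{j=1}^k\kappa_j\hat a_jT_j(1-2s)}{\pi\sqrt{s(1-s)}}.$$

The map from $f$ to $\tilde f(\theta)=\frac14|\sin\theta|\,f((1-\cos\theta)/2)$ is an isometry into $L_1$ of the circle. It takes $\mathbb E\hat f$ to $J*\tilde f$. As $\tilde f$ has variation at most $C$, the $L_1$ bias is at most $C/(k+1)$. By Parseval's identity, the expected stochastic error is at most $C\sqrt{k/n}\,e^{3k^2/m}$.

It therefore suffices to show $k^3e^{6k^2/m}\le Cn$. Put $z=n/m^{3/2}$. If $z\le1$, use $k^3\le n$ and $k^2\le m$. If $z>1$, the left side is at most $m^{3/2}L_1^{3/2}(e+z)^{3/8}\le Cm^{3/2}z$. ∎

## 4 Estimation and Inference under the U-shape Constraint

### 4.1 Model

**Assumption 1.** The density $f$ is bounded by $M$. There are $c_l,c_r$ with $\min\{c_l,\,c_r-c_l,\,1-c_r\}\ge w$ such that $f$ is nonincreasing on $[0,c_r]$ and nondecreasing on $[c_l,1]$.

In particular, $f$ is constant on $[c_l,c_r]$. Let $\mathcal U\subset\mathcal V$ be the class of these densities. The next assumption makes the cutoffs unique. Let $\beta\ge0$ and $0<\delta\le1/4$.

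**Assumption 2.** For $0<t\le w$, both $f(c_l-t)$ and $f(c_r+t)$ are at least $f(c_r)+\delta t^\beta$.

Let $\mathcal U(\beta,\delta)$ be the class defined by Assumptions 1 and 2. Up to its values at the cutoffs, every density covered by the theorem of Ye and Bickel lies in $\mathcal U(0,\delta)$ for some $M,w,\delta$. Their model without jumps corresponds to $\beta=1$.

For $\alpha>0$, put $d=\lceil\alpha\rceil$. Call $f$ *$\alpha$-smooth* on an interval if, on that interval, $|f^{(i)}|\le M$ for $i<d$ and
$$|f^{(d-1)}(s)-f^{(d-1)}(t)|\le M|s-t|^{\alpha-d+1}.$$

**Assumption 3.** The density $f$ is $\alpha$-smooth on $[c_l-w,c_l)$ and on $(c_r,c_r+w]$.

Let $\mathcal S(\alpha,\delta)$ consist of the members of $\mathcal U(0,\delta)$ that satisfy Assumption 3. All these classes are invariant under $s\mapsto1-s$, so we treat only $c_r$.

### 4.2 Method

We locate $c_r$ by tests at successively finer scales. For $x\in[w,1-w/2]$, $0<h\le w/16$ and $0<\eta\le1/4$, define two subsets of $\mathcal V$.

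- $\mathcal A_x$ contains the densities that are nonincreasing on $[x-w,x]$.
- $\mathcal B_{x,h,\eta}$ contains those that are nondecreasing on $[x-w,x]$ and satisfy $f(x-h)-f(x-3h)\ge\eta$.

To exploit smoothness we use two further subsets of $\mathcal V$.

- $\mathcal A'_{x,h}$ contains the densities that are constant on $[x-w/2,x]$, nondecreasing on $[x,x+3h]$, and $\alpha$-smooth on $[x+3h,x+w/2]$.
- $\mathcal B'_{x,h}$ contains those that are constant on $[x-w/2,x-3h]$, nondecreasing on $[x-3h,x]$, $\alpha$-smooth on $[x-h,x+w/2]$, and satisfy $f(x-h)-f(x-3h)\ge\delta$.

All four sets are nonempty and convex. For $f\in\mathcal U(\beta,\delta)$,
$$x\le c_r\ \Rightarrow\ f\in\mathcal A_x,\qquad 2h\le x-c_r<3h\ \Rightarrow\ f\in\mathcal B_{x,h,\delta h^\beta}.\tag{4.1}$$
The first implication needs only $f\in\mathcal U$. For $f\in\mathcal S(\alpha,\delta)$,
$$-3h<x-c_r\le0\ \Rightarrow\ f\in\mathcal A'_{x,h},\qquad 2h\le x-c_r<3h\ \Rightarrow\ f\in\mathcal B'_{x,h}.\tag{4.2}$$

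Every test below is the one in Lemma 3(i), and "rejects" means that it decides for the second set. Let $h_k=2^{-k}h_0$ for $0\le k\le\bar k=\lceil\log_2n\rceil$.

> **Algorithm 1** (for $\mathcal U(\beta,\delta)$). Take $h_0=w/16$. For $k=0,\dots,\bar k$:
>
> 1. Let $W_0=h_0\mathbb Z\cap[2w,1-3w/4]$ if $k=0$, and $W_k=\{x_{k-1}+ih_k:i=-3,\dots,3\}$ otherwise.
> 2. For each $x\in W_k$, test $\mathcal A_x$ against $\mathcal B_{x,h_k,\delta h_k^\beta}$.
> 3. Let $x_k$ be the smallest point at which the test rejects, or $\max W_k$ if there is none.
>
> Return $\hat c_r=x_{\bar k}$.
>
> **Algorithm 2** (for $\mathcal S(\alpha,\delta)$). Take $h_0$ from Proposition 5(ii). Run Algorithm 1 with $\beta=0$, but at stages $k\ge1$ test $\mathcal A'_{x,h_k}$ against $\mathcal B'_{x,h_k}$.

Every point visited is within $3h_0$ of $W_0$, and so lies in $[w,1-w/2]$.

### 4.3 Analysis

Put
$$A=\log(m^\beta/\delta)>1,\qquad \Lambda=A+\max\{0,\log(n/\sqrt m)\}.$$
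The two rates for the cutoff are
$$r_U=r_U(n,m)=\min\Big\{1,\ (n\delta^2)^{-\frac1{2\beta+1}}+\frac{A^2}{\sqrt m\,\Lambda^{3/2}}+\frac{A^2}{m^2}\Big\},$$
$$r_S=\frac1n+\frac1{n^{1/2}m^{1/4}}+\big(mL_\alpha^3\big)^{-\frac{\alpha+1}2}+m^{-2(\alpha+1)}.$$
The main step is to show that the hypotheses of Section 4.2 are well separated at all scales above these rates.

**Proposition 5 (Separation).** *There are constants $K\ge1$ and $c>0$ such that the following hold for all real $n\ge1$, all $m\ge1$ and all $x\in[w,1-w/2]$.*

*(i) If $Kr_U\le h\le w/16$ and $\delta h^\beta/2\le\eta\le1/4$, then $nH^2(\mathcal A_x,\mathcal B_{x,h,\eta})\ge ch/r_U$.*

*(ii) There is a constant $h_0\le w/16$ such that, if $Kr_S\le h\le h_0$, then*
$$nH^2(\mathcal A'_{x,h},\mathcal B'_{x,h})\ge ch/r_S\qquad\text{and}\qquad nH^2(\mathcal A_x,\mathcal B_{x,h_0,\delta})\ge ch_0/r_S.$$

The two parts are proved in Appendices C and D. They lead to our main results.

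**Theorem 6 (Minimax rate for the cutoff).** *Fix $\beta\ge0$. For all $n,m\ge1$ and $0<\delta\le1/4$,*
$$\inf_{\hat c}\ \sup_{f\in\mathcal U(\beta,\delta)}\mathbb E_f|\hat c-c_r|\asymp r_U .$$
*On this class, Algorithm 1 satisfies $\mathbb P_f(|\hat c_r-c_r|>tr_U)\le Ce^{-ct}$ for all $t>0$.*

For $\beta=0$ and fixed $\delta$ we have $A\asymp1$ and $\Lambda\asymp L_0$, which gives the rate in the abstract. In that case the rate $1/n$ is attainable exactly when $m=\Omega(n^2)$.

**Theorem 7 (Smooth branches).** *Fix $\alpha>0$ and $0<\delta\le1/4$. For all $n,m\ge1$,*
$$\inf_{\hat c}\ \sup_{f\in\mathcal S(\alpha,\delta)}\mathbb E_f|\hat c-c_r|\asymp r_S .$$
*On this class, Algorithm 2 satisfies $\mathbb P_f(|\hat c_r-c_r|>tr_S)\le Ce^{-ct}$ for all $t>0$.*

The lower bounds are proved in Appendices E and F.

**Proof of the upper bounds in Theorems 6 and 7.** Let $r$ be the relevant rate, and note that $r\ge1/n$. Let $y_k$ be the point of $h_k\mathbb Z$ in $[c_r+2h_k,c_r+3h_k)$. Call stage $k\ge1$ *good* if its test rejects at $y_k$ and accepts at the three points of $h_k\mathbb Z\cap(c_r-3h_k,c_r]$. Call stage $0$ good if its test rejects at $y_0\in W_0$ and accepts at every $x\in W_0$ with $x\le c_r$.

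Each of these events involves a bounded number of tests at nonrandom points. By (4.1), (4.2), Lemma 3 and Proposition 5, a stage with $h_k\ge Kr$ is good with probability at least $1-Ce^{-ch_k/r}$.

If stages $0,\dots,k$ are good, then $c_r<x_k\le y_k$. This is clear for $k=0$. For the induction step, $x_{k-1}\in(c_r,c_r+6h_k)$. Hence $W_k$ lies to the right of $c_r-3h_k$, and it contains $y_k$ because $-4h_k<y_k-x_{k-1}<3h_k$. This proves the claim. Later stages move the estimate by at most $3h_k$ in total, so $|\hat c_r-c_r|\le6h_k$.

For the tail bound we may assume $12K/h_0\le t<1/r$. Let $k$ be the first index with $6h_k\le tr$. Then $h_k\ge h_0tr/12\ge Kr$, and so $k\le\bar k$. Therefore
$$\mathbb P_f(|\hat c_r-c_r|>tr)\le C\sum_{i\le k}e^{-ch_i/r}\le Ce^{-c't}.$$
Integrating in $t$ gives the risk bound. ∎

A cutoff that is too small can produce false discoveries, so an upper confidence bound is useful. The bound of Ye and Bickel on this error (their Theorem 14) is asymptotic and needs $m/n\to\infty$.

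Take $h_0=w/16$. List the triples $(x,h_k,2^{-i})$ with $k\le\bar k$, $x\in h_k\mathbb Z\cap[w,1-w/2]$ and $2\le i\le\bar k+2$. Their number $T$ is at most $Cn^2$. Given $\epsilon\in(0,1)$, retain the triples $(x,h,\eta)$ with
$$nH^2(\mathcal A_x,\mathcal B_{x,h,\eta})\ge2\log(T/\epsilon).$$
Let $\bar c_r$ be the smallest $x$ in a retained triple whose test rejects, or $1$ if there is none.

**Theorem 8 (Adaptive upper confidence bound).** *For all $n,m\ge1$ and $f\in\mathcal U$, we have $\mathbb P_f(\bar c_r>c_r)\ge1-\epsilon$. If $f\in\mathcal U(\beta,\delta)$ for any $\beta$ and $\delta$, then with probability at least $1-\epsilon$,*
$$0<\bar c_r-c_r\le C\,r_U\big(n/\log(en/\epsilon),\,m\big).$$

**Proof.** By Lemma 3 and a union bound, with probability at least $1-\epsilon$ no retained test decides against a set that contains $f$. On this event $\bar c_r>c_r$, by (4.1).

Put $\nu=n/\log(en/\epsilon)$ and $r=r_U(\nu,m)$, and let $K'\ge K$ be a large constant. We may assume $K'r\le h_0$, which forces $\nu\ge1$. Choose $h=h_k\in[K'r,2K'r)$. Both $h$ and $\delta h^\beta$ are at least $1/n$, because $\nu\delta^2h^{2\beta+1}\ge1$. So the list contains a triple $(y_k,h,\eta)$ with $\delta h^\beta/2\le\eta\le\delta h^\beta$.

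Proposition 5(i), with $\nu$ in place of $n$, gives $nH^2\ge cK'\log(en/\epsilon)$ for this triple. It is therefore retained if $K'$ is large. On the event above its test rejects, so $\bar c_r\le y_k<c_r+6K'r$. ∎

Finally, we return to the density.

**Theorem 9 (Minimax rate for the density).** *For all $n,m\ge1$, $\beta\ge0$ and $0<\delta\le1/4$,*
$$\inf_{\hat f}\ \sup_{f\in\mathcal U(\beta,\delta)}\mathbb E_f\|\hat f-f\|_1\asymp n^{-1/3}+\frac1{\sqrt{m\log(e+n/m^{3/2})}}+\frac1m .$$

The upper bound is Proposition 4, and the lower bound is proved in Appendix G. An approximate $L_1$ projection onto $\mathcal U$ makes the estimator U-shaped without changing its rate. The rate is $O(n^{-1/3})$ exactly when $m=\Omega(n^{2/3})$. Ye and Bickel showed that this condition is necessary for the Grenander estimator. Theorem 9 shows that it is necessary for every estimator.

## 5 Discussion

The exponents have an informal explanation. On an interval of length $\ell\asymp\sqrt{N/m}$, the counts give access to about $N$ local moments, where $N$ is a logarithm of the sample size and is at most $m$. A polynomial of degree $N$ resolves distances $\ell/N$ inside the interval and $\ell/N^2$ at its ends. Estimating the density uses the first resolution. The flat part makes the cutoff behave like an endpoint, so estimating it uses the second. This accounts for the factor $\log^{3/2}$ and the term $m^{-2}$.

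Our estimators differ from Ucut. Algorithms 1 and 2 take the parameters of the class as inputs, and the bound of Theorem 8 takes $M$ and $w$. Each test is defined by a convex program, but we have not studied its numerical implementation or optimized the constants. We also leave open the exact asymptotic constants and adaptation to $\alpha$.

# Appendix

## A Review of Related Work

**Binomial mixtures.** The resolutions $1/m$ and $(m\log n)^{-1/2}$ appear in the Wasserstein rates of Tian et al. (2017) and Vinayak et al. (2019). Lin et al. (2026) show that they also govern the mass above a known threshold. Lee and Kennedy (2026) find the pointwise rate for a Hölder density, using the quadratic form $\|\cdot\|_*^2$ and the spectral theorem behind Lemma 1. Their rate for Lipschitz densities has the same order as $r_V$. Proposition 4 adapts their series approach to $L_1$ loss and discontinuous densities, using Jackson damping of Chebyshev moments as in Braverman et al. (2021). These results do not concern the location of a cutoff.

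**Change points and endpoints.** Rates of the form $n^{-1/(2\beta+1)}$ are familiar for directly observed cusps (Raimondo, 1998). Neumann (1997) and Goldenshluger et al. (2006) locate jumps under a fixed convolution kernel, and the latter show that smoothness away from the jump improves the rate. Goldenshluger and Tsybakov (2004) and Brunel et al. (2018) estimate a support endpoint under Gaussian noise from extreme observations. Here the noise level varies with $m$, and the cutoff can lie inside the support.

**Methods.** Estimation by bisection with tests of convex hypotheses is due to Donoho and Liu (1991) and was developed by Juditsky and Nemirovski (2018). Pairing the growth of Chebyshev polynomials outside an interval with a moment-matching lower bound follows Wu and Yang (2019). Our contribution is the separation bounds of Proposition 5 and the matching constructions within the U-shaped classes.

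## B Polynomial Tools

We use the Bernstein and Nikolskii inequalities (DeVore and Lorentz, 1993, Chapter 4). Let $Q$ have degree at most $k$. If $|Q|\le1$ on $[-1,1]$, then $|Q'(u)|\le k/\sqrt{1-u^2}$ on $(-1,1)$, and
$$|Q(z)|\le e^{4k\sqrt{|z-1|}}\qquad(z\in\mathbb C,\ |z-1|\le3).\tag{B.1}$$
On any interval $I$,
$$\max_I|Q|\le\frac{(k+1)^2}{|I|}\int_I|Q|.\tag{B.2}$$

The Fejér polynomial $F_N(v)=\{1-T_N(v)\}/\{N^2(1-v)\}$ has degree $N-1$, and $F_N(1)=1$. It satisfies
$$0\le F_N(v)\le\min\Big\{1,\frac2{N^2(1-v)}\Big\}\ \text{ on }[-1,1],\qquad |F_N(z)-1|\le CN^2|z-1|\ \text{ if }|z-1|\le N^{-2}.\tag{B.3}$$
The first bound holds because $F_N(\cos\theta)=\sin^2(N\theta/2)/\{N\sin(\theta/2)\}^2$. The second follows from (B.1) and the Schwarz lemma.

We will compose $T_N$ and $F_N$ with a polynomial that exceeds $1$ only on a short interval.

**Lemma 10.** *Let $q\ge7$ be odd, let $\ell=2\sin(\pi/(2q))\in[2/q,\pi/q]$, and put*
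$$V(t)=\frac\ell{\ell+t}\,\sin\Big(q\arcsin\frac{\ell+t}2\Big),\qquad|t|\le1 .$$
*Then $V$ is a polynomial of degree $q-1$ with $V(0)=1$, and:*

*(i) $|V(t)|\le\min\{2,\ell/|\ell+t|\}$. In particular, $|V|\le1$ outside $(-2\ell,0)$.*

*(ii) $V\ge1$ on $[-2\ell,0]$, and $V(-t)\ge1+t/(3\ell)$ for $0\le t\le\ell$.*

*(iii) $|V'|\le Cq$, $\int_{-1}^1V'^2\le Cq$ and $\int_{-1}^1V^2\le C/q$.*

**Proof.** Put $u=(\ell+t)/2\in[-3/4,3/4]$ and $u_0=\ell/2$. Since $q$ is odd, $\sin(q\arcsin u)=\pm T_q(u)$ is an odd polynomial. On $[-1,1]$ it is bounded in absolute value by $\min\{1,q|u|\}$. This gives (i).

With $\zeta_j=\sin(j\pi/q)$, factorization gives
$$V=\prod_{j=1}^{(q-1)/2}\frac{\zeta_j^2-u^2}{\zeta_j^2-u_0^2}.$$
For $|u|\le u_0$, every factor is at least $1$. Since $\zeta_1\le2u_0$, the first factor is at least $1+(u_0^2-u^2)/(3u_0^2)$. This gives (ii).

Bernstein's inequality in the variable $u$ gives $|V'|\le Cq$, and direct differentiation gives $|V'(t)|\le C/|\ell+t|$. These bounds and (i) give (iii). ∎

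## C Proof of Proposition 5(i)

Since $r_U<1$, each of its three terms is at most $h/K$. In particular $h\ge m^{-2}$, so $\eta\ge e^{-2A}/2$.

Let $f\in\mathcal B_{x,h,\eta}$, $g\in\mathcal A_x$ and $D=f-g$. Then $|D|\le M$, and $D$ has variation at most $4M$. It is nondecreasing on $[x-w,x]$ and rises by at least $\eta$ across $[x-3h,x-h]$.

Suppose that a polynomial $G$ satisfies $G\ge-\varepsilon$ on $[0,1]$, $G\le\varepsilon$ on $[0,1]\setminus(x-w,x)$, and $G\ge\Gamma\ge0$ on $[x-3h,x-h]$. Then $\int G\,dD\ge\Gamma\eta-4M\varepsilon$. Integration by parts gives
$$\Big|\int_0^1G'D\Big|\ge\Gamma\eta-6M\varepsilon.\tag{C.1}$$
We choose $G$ in two ways. The constant $K$ is chosen after all the others.

**Case 1: $h\ge K_1\sqrt{A/m}$, where $K_1$ is a large constant.** Let $\phi$ be the trapezoid that equals $1$ on $[x-10h/3,x-2h/3]$ and vanishes outside $[x-11h/3,x-h/3]$. Put $G(s)=\mathbb E\,\phi(Y/(m+1))$, where $Y\sim\mathrm{Binomial}(m+1,s)$.

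By Hoeffding's inequality, (C.1) applies with $\varepsilon=2e^{-2mh^2/9}$ and $\Gamma=1-\varepsilon$. For large $K_1$ we have $\varepsilon\le\eta/(14M)$, so $|\int G'D|\ge\eta/2$. Moreover $G'=\sum_j\psi(j)b_j$, where
$$\psi(j)=(m+1)\Big\{\phi\Big(\frac{j+1}{m+1}\Big)-\phi\Big(\frac j{m+1}\Big)\Big\},\qquad\frac1{m+1}\sum_j\psi(j)^2\le\int\phi'^2=\frac6h .$$
Cauchy–Schwarz and (2.1) yield
$$H^2(f,g)\ge c\eta^2h.\tag{C.2}$$
Hence $nH^2(f,g)\ge cn\delta^2h^{2\beta+1}\ge c(h/r_U)^{2\beta+1}\ge ch/r_U$.

**Case 2: $h<K_1\sqrt{A/m}$.** Fix $\kappa=\frac23K_1^{-4/3}$. Let $q$ be the largest odd integer not exceeding $\kappa(m^2h/A^2)^{1/3}$, a quantity that is at least $\kappa K^{1/3}$. For large $K$, therefore, $q\ge7$ and $q\asymp(m^2h/A^2)^{1/3}$, and the number $\ell$ of Lemma 10 satisfies $2\ell\le w$. The definition of the case gives $q\le C\sqrt m$ and
$$qh\le\kappa(mh^2/A)^{2/3}\le2/3,$$
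so $3h\le\ell$.

Let $N=\lceil C_1A/\sqrt{qh}\rceil$ and
$$G(s)=T_N(V(s-x)).$$
By Lemma 10, $|G|\le1$ outside $(x-2\ell,x)$ and $G\ge1$ inside. For $0\le y\le1/2$ we have $T_N(1+y)\ge\frac12(1+\sqrt{2y})^N\ge\frac12e^{N\sqrt{y/2}}$. So on $[x-3h,x-h]$,
$$G\ge T_N\Big(1+\frac h{3\ell}\Big)\ge\tfrac12e^{C_1A/5}\ge\frac{7M}\eta,$$
provided that $C_1$ is large. Now (C.1) with $\varepsilon=1$ gives $|\int G'D|\ge M$.

By (B.1), $|T_N'|\le e^{CN}$ on $[-2,2]$, so $\|G'\|_2^2\le e^{CN}q$. Put $Z=\{A^4/(mh^2)\}^{1/3}$. Our choices give
$$N\asymp Z,\qquad Nq\asymp(A^2m/h)^{1/3}\le K^{-1/3}m,\qquad N^2q^2/m\asymp Z.$$
For large $K$ we may apply Lemma 1 with degree $Nq\le m$. With (2.1), it gives
$$H^2(f,g)\ge cq^{-1}e^{-CZ}\ge cm^{-1/2}e^{-CZ}.$$

Let $r'=A^2/(\sqrt m\,\Lambda^{3/2})\le r_U$. Then
$$Z=\Lambda(r'/h)^{2/3}\le K^{-2/3}\Lambda,\qquad K\le h/r'\le K_1(\Lambda/A)^{3/2}.$$
For large $K$ these imply $CZ\le\Lambda/4$ and $\Lambda\ge2A$. The latter gives $\log(n/\sqrt m)\ge\Lambda/2$. Therefore
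$$nH^2(f,g)\ge ce^{\Lambda/4}\ge c\Lambda^{3/2}\ge ch/r'\ge ch/r_U .\qquad∎$$

## D Proof of Proposition 5(ii)

We choose a small constant $\kappa$, then a small $h_0$, and then a large $K$. Let $f\in\mathcal B'_{x,h}$ and $g\in\mathcal A'_{x,h}$. Write $D(t)=f(x+t)-g(x+t)$ for $t\in[-x,1-x]$.

**Step 1: removing a piecewise polynomial.** For $t<0$, let $D_0(t)=D(-3h)$. For $t\ge0$, let $D_0$ be the Taylor polynomial of degree $d-1$ of $D$ at $3h$, taken from the right. Its coefficients are bounded by $C$. The remainder $E=D-D_0$ is bounded by $C$ and has these properties:

- $E=0$ on $[-w/2,-3h]$;
- $E\ge0$ on $[-3h,0)$, and $E\ge\delta$ on $[-h,0)$;
- $E\ge-Ch^{\min(\alpha,1)}$ on $[0,3h]$;
- $|E(t)|\le Ct^\alpha$ for $t\ge3h$.

The first two follow from the shape of $f$ and the constancy of $g$ to the left of $x$. The third uses $g(x+t)\le g(x+3h)$ and the smoothness of $f$. The fourth is Taylor's theorem for $t\le w/2$, and follows from boundedness for larger $t$.

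**Step 2: a test polynomial.** Let $N\ge1$, and let $q\ge q_0$ be odd. Here $q_0\ge7$ is a constant so large that $4\ell\le w/(2d+2)$ in Lemma 10. Put $\rho=\ell/N^2$ and
$$R=\{V\cdot F_N(V)\}^{d+2},\qquad P(t)=\sum_{i=1}^{d+1}a_iR(t/i),\qquad a_i=(-1)^{i-1}\binom{d+1}i .$$
The coefficients satisfy $\sum_ia_i=1$, and $\sum_ia_ii^j=0$ for $1\le j\le d$.

On $[-1,-4\ell]\cup(0,1]$, Lemma 10(i) gives $|V|<1$ and $|V|/(1-|V|)\le2\ell/|t|$. By (B.3), on this set,
$$|R(t)|\le C\min\{1,\rho/|t|\}^{d+2}.\tag{D.1}$$
So $P$ obeys the same bound on $[-1,-w/2]\cup(0,1]$. From (B.1), (B.3) and Lemma 10(iii) we also get
$$|P(t)-1|\le C|t|/\rho\quad(|t|\le c\rho),\qquad\int_{-1}^1P^2\le e^{CN}/q.\tag{D.2}$$

Both $x/i$ and $(1-x)/i$ are at least $w/(2d+2)$. Hence (D.1) gives, for $0\le j<d$,
$$\int_0^{1-x}t^jP(t)\,dt=\Big(\sum_ia_ii^{j+1}\Big)\int_0^1t^jR(t)\,dt+O(\rho^{d+2})=O(\rho^{d+2}).$$
In the same way $\int_{-x}^0P=O(\rho^{d+2})$. Thus $|\int PD_0|\le C\rho^{d+2}$.

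Put $y=h^{-1/(\alpha+1)}$, and suppose that
$$q\ge q_0,\qquad y/\kappa\le qN^2\le\kappa/h,\qquad(d+2)Nq\le m.\tag{D.3}$$
Then $h\le\kappa\rho$ and $\rho^{\alpha+1}\le(\pi\kappa)^{\alpha+1}h$. For small $\kappa$, (D.2) gives $1/2\le P\le2$ on $[-3h,3h]$. Step 1 and (D.1) now yield
$$\int_{-x}^{1-x}PD\ge\frac{\delta h}2-Ch^{1+\min(\alpha,1)}-C\rho^{\alpha+1}\ge\frac{\delta h}4,$$
provided that $\kappa$ and $h_0$ are small. By Lemma 1, (D.2) and (2.1),
$$H^2(f,g)\ge ch^2q\exp\{-CN-CN^2q^2/m\}.\tag{D.4}$$

**Step 3: the choice of $N$ and $q$.** By decreasing $h_0$, we can make $y$ and $1/(hy)$ exceed any given constant. Put $Z=(y^2/m)^{1/3}$.

Suppose first that $Z\le1$. Take $N=1$, and let $q$ be the largest odd integer not exceeding $\min\{\kappa/h,2\sqrt m/\kappa\}$. Since $\sqrt m\ge y$, (D.3) holds. By (D.4) and the first two terms of $r_S$,
$$nH^2(f,g)\ge c\min\{nh,\ n\sqrt m\,h^2\}\ge ch/r_S.$$

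Suppose next that $Z>1$. Take $N=\lceil Z\rceil$, and let $q$ be the smallest odd integer that is at least $y/(\kappa Z^2)$. The last term of $r_S$ gives $m^2/y\ge K^{1/(\alpha+1)}$. Therefore
$$q\asymp\sqrt{m/Z}=(m^2/y)^{1/3},\qquad y/\kappa\le qN^2\le8y/\kappa,\qquad Nq\le Cm(y/m^2)^{1/3}.$$
So (D.3) holds for large $K$. Also $N^2q^2/m\le CZ$, and (D.4) gives $H^2(f,g)\ge ch^2\sqrt m\,e^{-CZ}$.

Write $L=L_\alpha$ and $r'=(mL^3)^{-(\alpha+1)/2}\le r_S$. Then
$$1<Z=L(r'/h)^{2/(3\alpha+3)}\le LK^{-2/(3\alpha+3)}.$$
For large $K$ this implies $CZ\le L/2$ and $n/m^{\alpha+1/2}\ge e^L/2$. Hence
$$nH^2(f,g)\ge c\,(h/r')^2\,\frac n{m^{\alpha+1/2}}\,L^{-3(\alpha+1)}e^{-L/2}\ge ch/r_S .$$

**Step 4: the initial scale.** If $K$ is large, then $Kr_S\le h_0$ forces $h_0\ge K_1\sqrt{\log(1/\delta)/m}$. So (C.2), with $\beta=0$, gives $H^2(\mathcal A_x,\mathcal B_{x,h_0,\delta})\ge ch_0$. The second claim follows because $n\ge1/r_S$. ∎

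## E Proof of the Lower Bound in Theorem 6

In Appendices E–G, let
$$\tau=2/3,\qquad f_0=\tfrac14\big(\mathbb I_{[0,1/4)}+\mathbb I_{(\tau,1]}\big).$$
For a function $u$ with $0\le u\le3/4$, write $\langle u\rangle=u+1-\int_0^1u$. This is a density with values in $[1/4,7/4]$.

By Lemma 3(ii), the minimax risk is at least $ch$ whenever the class contains densities $f,g\ge1/4$ whose right cutoffs differ by $h$ and which satisfy $\|f-g\|_*^2\le C/n$.

**The first term.** Let $h=\frac1{12}\min\{1,(n\delta^2)^{-1/(2\beta+1)}\}$ and $\eta=\delta h^\beta$. Take
$$f=\langle f_0+\eta\,\mathbb I_{(\tau-h,\tau]}\rangle,\qquad g=\langle f_0\rangle.\tag{E.1}$$
Both lie in $\mathcal U(\beta,\delta)$, with right cutoffs $\tau-h$ and $\tau$. Lemma 2(i) gives $\|f-g\|_*^2\le\eta^2h\le1/n$.

**The other two terms.** For a small constant $\kappa\le1$, put
$$N=\min\{\lceil\Lambda\rceil,m+1\},\quad B=\min\{A,N\},\quad\ell=\ell_N,\quad h=\kappa^2\ell B^2/N^2,\quad\eta=\delta h^\beta .$$
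Since $h\le\sqrt{B/m}$,
$$\log(1/\eta)\ge\tfrac12(A-\beta\log B)\ge\tfrac12(B-\beta\log B).$$
Also $\log(1/\eta)\ge1$. Together these give $B\le C\log(1/\eta)$, with $C$ depending only on $\beta$. Choose $\kappa$ so that $4\kappa B\le\log(1/\eta)$.

Let $\tau_j=\tau+\ell\sin^2(j\pi/(2N))$ for $0\le j\le N$. Lagrange interpolation gives weights $a_j$ with $(-1)^ja_j>0$ such that
$$Q(\tau-h)=\sum_ja_jQ(\tau_j)\qquad(\deg Q\le N).\tag{E.2}$$
The polynomial $Q(s)=T_N(1-2(s-\tau)/\ell)$ equals $(-1)^j$ at $\tau_j$. Hence
$$\eta\sum_j|a_j|=\eta\,T_N(1+2h/\ell)\le\eta\, e^{2N\sqrt{h/\ell}}=\eta\, e^{2\kappa B}\le\sqrt\eta\le\tfrac12 .$$
Define
$$u=\eta\,\mathbb I_{(\tau-h,1]}+\eta\sum_{j\text{ odd}}|a_j|\,\mathbb I_{(\tau_j,1]},\qquad v=\eta\sum_{j\text{ even}}a_j\,\mathbb I_{(\tau_j,1]} .$$
Both functions are nondecreasing. Since $\sum a_j=1$, they have the same final value, which is at most $1/2$. So $f=\langle f_0+u\rangle$ and $g=\langle f_0+v\rangle$ lie in $\mathcal U(\beta,\delta)$, with right cutoffs $\tau-h$ and $\tau$.

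The function $D=u-v$ vanishes outside $[\tau-h,\tau+\ell]$, and $\|D\|_1\le\ell$. By (E.2) and integration by parts, it is orthogonal to polynomials of degree less than $N$. In particular $f-g=D$. We apply Lemma 2(ii). If $N=m+1$, then $\|D\|_*=0$. Otherwise $N\ge\log(n/\sqrt m)$, and
$$\|D\|_*^2\le Cm^{-1/2}Ne^{-2N}\le C/n.$$

It remains to evaluate $h$. If $A>N$, then $N=m+1$ and $h=\kappa^2/12$. If $A\le N$, then
$$h\ge\frac{cA^2}{\sqrt m\,N^{3/2}}\ge c\max\Big\{\frac{A^2}{\sqrt m\,\Lambda^{3/2}},\ \frac{A^2}{m^2}\Big\}.$$
The two constructions together give the lower bound $cr_U$. ∎

## F Proof of the Lower Bound in Theorem 7

**The first two terms.** Use (E.1) with $\eta=1/4$ and $h=\frac1{12}\max\{n^{-1},n^{-1/2}m^{-1/4}\}$. Both densities have constant branches. Lemma 2(i) and $\|1\|_*=1$ give
$$\|f-g\|_*^2\le C\min\{h,\sqrt m\,h^2\}\le C/n.$$

**The last two terms.** For a small constant $\kappa$, put
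$$N=\min\{\lceil L_\alpha\rceil,m+1\},\quad\ell=\ell_N,\quad\rho=\ell/N^2,\quad h=\kappa\rho^{\alpha+1},\quad\gamma=d-\alpha\in[0,1).$$
Then $h$ is at least a constant times each of the last two terms of $r_S$. Below, $C$ does not depend on $\kappa$. The density
$$f=\Big\langle\tfrac12\mathbb I_{[0,1/4)}+\tfrac12\mathbb I_{(\tau-h,1]}+\tfrac14(\,\cdot-\tau+h)_+^{\min(\alpha,1)}\Big\rangle$$
lies in $\mathcal S(\alpha,\delta)$. We will move its jump to $\tau$ and compensate by a smooth change of the right branch.

Put $\sigma(t)=f(\tau+t)-f(\tau-h)\in[0,1]$ for $-h<t\le0$. For polynomials $Q$ of degree less than $N+d$, define
$$\Phi(Q)=\int_{-h}^0\sigma\,Q^{(d)}.$$
Let $R(t)=F_N(1-2t/\ell)$. By (B.3), $|R|\ge1/2$ on a complex disc $|z|\le c_0\rho$ with $c_0\le1/2$. On $[0,\ell]$, (B.3) also gives
$$0\le R(t)\le\min\{1,\rho/t\}\le2\rho^\gamma(t+\rho)^{-\gamma}.$$
Take $\kappa\le c_0/2$. Apply Cauchy's estimate to $Q$, and then (B.1) and (B.2) to $QR$, whose degree is at most $2N+d$. This gives
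$$|\Phi(Q)|\le\frac{Ch}{\rho^d}\max_{|z|\le c_0\rho}|QR|\le\frac{Ch}{\rho^{d+1}}\int_0^\ell|QR|\le C\kappa\int_0^\ell|Q(t)|(t+\rho)^{-\gamma}\,dt .$$
By the Hahn–Banach theorem, $\Phi(Q)=\int_0^\ell\xi Q$ for some function $\xi$ with $|\xi(t)|\le C\kappa(t+\rho)^{-\gamma}$. Define
$$\psi(t)=\int_t^\ell\xi(z)\frac{(z-t)^{d-1}}{(d-1)!}\,dz\quad(0\le t\le\ell),\qquad\psi(t)=0\quad(t>\ell).$$

Given $P$ of degree less than $N$, let $Q$ be its $d$-fold integral from $0$. Fubini's theorem gives
$$\int_0^\ell\psi P=\int_0^\ell\xi Q=\int_{-h}^0\sigma P.\tag{F.1}$$
Moreover $\psi^{(d)}=\pm\xi$ almost everywhere on $[0,\ell]$, and the lower derivatives vanish at $\ell$. Hence $|\psi^{(i)}|\le C\kappa\ell^{\alpha-i}$ for $i<d$. Also $\psi^{(d-1)}$ is Hölder on $[0,\infty)$ with exponent $1-\gamma$ and constant $C\kappa$.

Now define
$$g(s)=\begin{cases}f(s),&s\le\tau-h,\\ f(\tau-h),&\tau-h<s\le\tau,\\ f(s)+\psi(s-\tau),&s>\tau.\end{cases}$$
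For small $\kappa$, this function is bounded by $2$, jumps by at least $1/4$ at $\tau$, and has $\alpha$-smooth branches. Its right branch is nondecreasing, as the following comparisons show.

- If $\alpha\le1$, then $|\psi'(t)|\le C\kappa(t+h)^{\alpha-1}$, while $f'(\tau+t)=\frac\alpha4(t+h)^{\alpha-1}$.
- If $\alpha>1$, then $|\psi'|\le C\kappa$, while $f'=1/4$.

By (F.1), $D=f-g$ is orthogonal to polynomials of degree less than $N$. So $g$ is a density in $\mathcal S(\alpha,\delta)$ with right cutoff $\tau$, and $g\ge1/4$.

Finally, $D$ vanishes outside $[\tau-h,\tau+\ell]$, and $\|D\|_1\le C\ell^{\alpha+1}$. By Lemma 2(ii), either $\|D\|_*=0$, or $N\ge L_\alpha$ and
$$\|D\|_*^2\le Cm^{-\alpha-1/2}N^{\alpha+1}e^{-2N}\le C/n .$$
Lemma 3(ii) completes the proof. ∎

## G Proof of the Lower Bound in Theorem 9

For $N\ge1$, define a step function $S$ on $[-1,1]$ by $S(\cos\theta)=\operatorname{sign}\sin((N+1)\theta)$ for $0<\theta<\pi$. It changes sign $N$ times. It is orthogonal to every polynomial $P$ of degree less than $N$. Indeed, $P(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $N$, whereas the frequencies of the square wave are nonzero multiples of $N+1$.

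Let $0<\ell\le1/12$ and $J=\lfloor1/(12\ell)\rfloor$. For $1\le i\le J$, let $D_i$ be $\ell S/(N+1)$, transported affinely to $(\tau+(i-1)\ell,\tau+i\ell]$ and extended by zero. Take its left-continuous version. It has total variation $2\ell$. So $D_i=u_i-v_i$, where $u_i$ and $v_i$ are nondecreasing, vanish on $[0,\tau]$, and rise to $\ell$. The densities
$$f_\omega=\Big\langle f_0+\sum_{i=1}^J(v_i+\omega_iD_i)\Big\rangle,\qquad\omega\in\{0,1\}^J,$$
all lie in $\mathcal U(0,1/4)\subset\mathcal U(\beta,\delta)$.

Changing $\omega_i$ changes $f_\omega$ by $\pm D_i$. The $D_i$ have disjoint supports and $\|D_i\|_1=\ell^2/(N+1)$. If $\|D_i\|_*^2\le C/n$ for all $i$, then Lemma 3(ii) and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bound the minimax risk below by
$$cJ\ell^2/(N+1)\ge c\ell/N.$$

We use two choices.

1. Take $N=1$ and $\ell=n^{-1/3}/12$. Lemma 2(i) gives $\|D_i\|_*^2\le\ell^3\le1/n$. The lower bound is $cn^{-1/3}$.
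2. Take $N=\min\{\lceil L_1\rceil,m+1\}$ and $\ell=\ell_N$. Then $\|D_i\|_1\le1/m$. By Lemma 2(ii), either $\|D_i\|_*=0$, or $N\ge L_1$ and $\|D_i\|_*^2\le Cm^{-3/2}e^{-2N}\le C/n$. The lower bound is $c(mN)^{-1/2}\ge c\max\{(mL_1)^{-1/2},m^{-1}\}$.

Together they give $cr_V$. ∎
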